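# Quasiconvex bijections from topological vector spaces onto the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Baire topological vector spaces $X$ on which an injective quasiconvex function can have a point of continuity. They are those whose points are separated by countably many equi-Lipschitz convex functions. On every such space, there are lsc and usc injective quasiconvex functions, and even a quasiconvex bijection onto $\mathbb R$ that is continuous at the points of a residual set. For Banach spaces with the cardinality of the continuum, local uniform rotundity is sufficient and strict convexifiability is necessary. An example, in ZFC, shows that the latter is not sufficient. As a complement, we prove that every infinite dimensional Banach space carries a discontinuous norm whose spheres are of first category.

## 1. Introduction

A real-valued function $f$ on a real vector space $X$ is quasiconvex when all the sets
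$$F_\alpha:=\{x\in X: f(x)<\alpha\}$$
are convex. When $X$ is a Baire topological vector space (tvs), Rabier [13] characterized, in terms of these sets, the quasiconvex functions that are continuous at the points of a residual set. He deduced that the level sets $f^{-1}(\alpha)$ of such a function resemble those of a continuous one: all but at most one of them are nowhere dense or have interior points.

This paper asks how small these level sets can be. If $\dim X\ge2$, a continuous function takes some value uncountably many times. A quasiconvex function might be expected to do the same, since one pictures its level sets as the boundaries of the sets $F_\alpha$. Can every level set nevertheless be a single point, and on which spaces is this compatible with continuity on a residual set?

The answer (Corollary 3.4) depends on a single property of $X$, called (S): countably many convex functions, equi-Lipschitz for some continuous seminorm, separate the points of $X$. If (S) holds, there is a quasiconvex *bijection* of $X$ onto $\mathbb R$ whose points of discontinuity form a set of first category. There are also lower semicontinuous (lsc) and upper semicontinuous (usc) injective quasiconvex functions. If (S) fails, every injective quasiconvex function on $X$ is nowhere continuous.

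The closest earlier work that we know of concerns Peano curves. Pach and Rogers [11] and Vince and Wilson [16] found space-filling curves $\gamma$ such that every $\gamma([0,t])$ is convex. Bochi and Milet [2] made the boundaries of these sets smooth in the plane, and Paszkiewicz [12] obtained a planar curve mapping every interval onto a convex set. The first hitting time of such a curve is injective, lsc and quasiconvex, though its range is not an interval. Thus, the lsc statement for the plane is implicit in those papers. Section 3 adapts the subdivision used in [2], working with functions instead of sets so that neither compactness nor separability is needed. Injective *monotone* functions on ordered sets are obtained from countable separating families in [6], but by summation, which does not preserve quasiconvexity.

It remains to decide which spaces have (S). In Section 4, we show that a Banach space of cardinality $\mathfrak c=2^{\aleph_0}$ has (S) if its norm is locally uniformly rotund (LUR), and that (S) implies the existence of an equivalent strictly convex norm. In particular, (S) holds for separable Banach spaces and for reflexive spaces of density at most $\mathfrak c$. It also holds for $\ell^\infty$, but not for $\ell^\infty/c_0$.

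Orihuela, Smith and Troyanski [10] characterized strict convexifiability by another countable separation condition, so one may suspect that (S) is the same thing apart from the cardinality restriction. This is disproved in Section 5, the most technical part of the paper. A related phenomenon for weak* topologies is due to Smith [15]. His example does not serve here, since the dual space involved is some $\ell^1(K)$ and so has an equivalent LUR norm.

The last section takes up the converse question whether small level sets force continuity. They do not, for quasiconvex functions even if the level sets are points (Theorem 6.1), and for norms even if they are of first category (Theorem 6.2).

## 2. Separation of points by convex functions

All the tvs are real, Hausdorff and different from $\{0\}$. Local convexity is not assumed.

**Definition.** A tvs $X$ has *property* (S) if there are a continuous seminorm $p$ and convex functions $\phi_n:X\to\mathbb R$, $n\ge1$, such that $|\phi_n(x)-\phi_n(y)|\le p(x-y)$ for all $n,x,y$, and the map $x\mapsto(\phi_n(x))_n$ is injective.

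**Remark 2.1.** If (S) holds, then $p$ is a norm and $\operatorname{card}X=\mathfrak c$. A normed space has (S) as soon as countably many lsc convex functions separate its points: replace them by the distance functions to their nonempty closed lower level sets at rational heights.

**Remark 2.2.** Two elementary facts will be used repeatedly.

(a) A family of at most $\mathfrak c$ sets, each of cardinality $\mathfrak c$, has a system of distinct representatives. This follows by transfinite induction.

(b) A set of cardinality at most $\mathfrak c$ has subsets $\Gamma_n$, $n\geq 1$, such that, given a point and a finite set not containing it, some $\Gamma_n$ contains the point and misses the finite set. Indeed, embed the set in $\mathbb R$ and use rational intervals.

**Lemma 2.3.** *If some injective quasiconvex function $f$ on the tvs $X$ is usc at one point, then $X$ has* (S).

*Proof.* We may assume that the point is $0$. If $u\ne0$, then $f(0)<\max\{f(u),f(-u)\}$ by quasiconvexity and injectivity. Hence, there are $z\in X$ and a rational $a$ with $f(0)<a<f(z)$.

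For rational $q\ge a$, the set $F_q$ is a convex neighborhood of $0$. Its Minkowski functional $m_q$ is sublinear and $\{m_q<1\}\subset F_q\subset\{m_q\le1\}$. Since $m_q\le m_a$, all the $m_q$ are $1$-Lipschitz for the continuous seminorm $p(x):=\max\{m_a(x),m_a(-x)\}$. We claim that
$$m_a(x)>0\ \text{ and }\ m_q(x)=m_q(y)\text{ for all }q\quad\Longrightarrow\quad x=y.\tag{2.1}$$
Choose $\lambda>1/m_a(x)$ such that $\lambda m_q(x)\ne1$ for every $q$. Then $\lambda x$ and $\lambda y$ lie outside $F_a$ and belong to the same sets $F_q$. Thus $f(\lambda x)=f(\lambda y)$, which proves (2.1).

If $p(u)=0$, then (2.1) applies to $z$ and $z+u$, so that $u=0$. Therefore, $p$ is a norm. Suppose now that all the functions $m_q(\pm\,\cdot)$ agree at $x$ and $y$. If $x=0$, then $p(y)=0$ and $y=0$. Otherwise, (2.1) applies to $(x,y)$ or to $(-x,-y)$. In all cases, $x=y$. ∎

## 3. Construction of quasiconvex bijections

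Until Corollary 3.4, $X$ has (S) and, with no loss of generality, $\phi_n(0)=0$. Set $\kappa(u):=\log(1+e^u)$, so that $0<\kappa'<1$, $\kappa''>0$ and $0<\kappa(u)\le1+|u|$. By the Hahn–Banach theorem, there are $x_0\in X$ and a linear form $\Lambda$ with $|\Lambda|\le2p$ and $\Lambda(x_0)=2p(x_0)>0$. The function
$$G:=\Lambda+\sum_{n\ge1}2^{-n}\kappa\circ\phi_n$$
is continuous, and it is strictly convex because the $\phi_n$ separate points. Since $\Lambda\le G\le\Lambda+p+1$, it is unbounded above and below on $\mathbb Rx_0$.

Let $\mathcal H$ be the algebra generated by the functions $\chi\circ\phi_n$, where $\chi\in C^\infty(\mathbb R)$ and $\chi'$ has compact support. It contains the constants, and its members are bounded and continuous.

**Lemma 3.1.** *If $h\in\mathcal H$, then $cG+h$ is convex for some $c>0$.*

*Proof.* We can write $h=H(\phi_1,\dots,\phi_k)$, where $H$ is smooth with bounded first and second derivatives and, for some $R$, $\partial_iH(u)=0$ whenever $|u_i|>R$. At such a point, the $i$th row and column of the Hessian of $H$ vanish as well.

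Since $\kappa'$ and $\kappa''$ have positive minima on $[-R,R]$, the function $c\sum_{n\le k}2^{-n}\kappa(u_n)+H(u)$ is convex and nondecreasing in each variable when $c$ is large. Its composition with $(\phi_1,\dots,\phi_k)$ is then convex, and so are the remaining terms of $cG+h$. ∎

**Lemma 3.2.** *There are continuous strictly convex functions $g_t$ on $X$, $t\in\mathbb R$, with the following properties.*

*(i) For every $x$, the function $t\mapsto g_t(x)$ is continuous and nonincreasing, and $|g_t(x)-G(x)+t|\le1$.*

*(ii) If $x\ne y$, there is a closed discrete set $D$ with $\mathbb Z\subset D\subset\mathbb R$ such that, between any two consecutive points of $D$, at least one of the functions $t\mapsto g_t(x)$ and $t\mapsto g_t(y)$ is constant.*

*Proof.* By composing the $\phi_n$ with smooth steps across rational intervals, we obtain a sequence $\chi_k\in\mathcal H$ with $0\le\chi_k\le1$ such that, whenever $x\ne y$, $\{\chi_k(x),\chi_k(y)\}=\{0,1\}$ for some $k$. Let $\mathcal P$ be the set of $h\in\mathcal H$ such that $\lambda G+h$ is convex for some $\lambda\in[0,1/2)$.

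We define closed discrete sets $D_0\subset D_1\subset\cdots$ and functions $h_t\in\mathcal P$, $t\in D_k$, such that consecutive points $a<b$ of $D_k$ satisfy
$$b-a\le2^{-k},\qquad 0\le h_a-h_b\le2^{-k}.\tag{3.1}$$
Start with $D_0=\mathbb Z$ and $h_t=-t$. Let $a<b$ be consecutive in $D_{k-1}$ and set $d:=h_a-h_b$. Choose $\lambda<1/2$ such that $\lambda G+h_a$ and $\lambda G+h_b$ are convex. By Lemma 3.1, choose $c$ such that $cG-\chi_kd$ is convex, and then $N\ge2$ with $\lambda+c/N<1/2$. Divide $[a,b]$ into equal parts by $a=t_0<\dots<t_{2N}=b$, put these points in $D_k$ and set
$$h_{t_{2i}}:=h_a-\frac iN\,d,\qquad h_{t_{2i+1}}:=h_a-\frac{i+\chi_k}{N}\,d.$$
Each $h_{t_{2i}}$ is a convex combination of $h_a$ and $h_b$. Hence, all the functions $(\lambda+c/N)G+h_{t_j}$ are convex, so that $h_{t_j}\in\mathcal P$. The consecutive differences are
$$\chi_kd/N\qquad\text{and}\qquad(1-\chi_k)d/N,\tag{3.2}$$
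whence (3.1) holds.

By (3.1), $t\mapsto h_t$ extends from the dense set $\bigcup_kD_k$ to a nonincreasing map on $\mathbb R$, continuous for the uniform norm, with $|h_t+t|\le1$. Every $G/2+h_t$ is a uniform limit of continuous convex functions. Thus, $g_t:=G+h_t$ is continuous and strictly convex, and (i) holds.

If $\{\chi_k(x),\chi_k(y)\}=\{0,1\}$, each difference (3.2) vanishes at $x$ or at $y$. By monotonicity, (ii) holds with $D=D_k$. ∎

By (i), the set $\{t:g_t(x)=0\}$ is a nonempty compact interval, which we denote by $[f^-(x),f^+(x)]$.

**Theorem 3.3.** *(i) Both $f^-$ and $f^+$ are injective, $f^-$ is lsc and $f^+$ is usc.*

*(ii) Every function $f$ with $f^-\le f\le f^+$ is quasiconvex and satisfies $|f-G|\le1$. Its set of points of discontinuity is of first category.*

*(iii) If $\dim X\ge2$, one such function $f$ is a bijection of $X$ onto $\mathbb R$.*

*Proof.* (i) Semicontinuity follows from $\{f^-\le t\}=\{g_t\le0\}$ and $\{f^+<t\}=\{g_t<0\}$. Suppose that $x\ne y$ and $f^-(x)=f^-(y)=t$. With $D$ from Lemma 3.2, let $a<t\le b$ be consecutive points of $D$. Then $g_a(x)>0\ge g_b(x)$ and $g_a(y)>0\ge g_b(y)$, which contradicts that lemma. For $f^+$, use consecutive points with $a\le t<b$.

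(ii) Let $z$ lie strictly between $x$ and $y$ and set $t:=\max\{f(x),f(y)\}$. Since $g_t(x)\le0$ and $g_t(y)\le0$, strict convexity gives $g_t(z)<0$, so that $f(z)<t$. The estimate $|f-G|\le 1$ follows from $g_{f(x)}(x)=0$.

By (i), $f$ is continuous wherever $f^-=f^+$. Every other point lies in $Z_q:=\{g_q=0\}$ for some rational $q$. These sets are closed and contain no segment, so they are nowhere dense.

(iii) Each $g_t$ takes both signs. A point where it is negative can be joined to a point where it is positive by $\mathfrak c$ plane arcs, disjoint except for their endpoints. Hence, $\operatorname{card}Z_t=\mathfrak c$. By Remark 2.2(a), there is an injection $\zeta:\mathbb R\to X$ with $\zeta(t)\in Z_t$.

The standard proof of the Cantor–Bernstein theorem, applied to $f^-$ and $\zeta$, yields a bijection $f:X\to\mathbb R$ such that, for every $x$, either $f(x)=f^-(x)$ or $x=\zeta(f(x))$. In both cases $g_{f(x)}(x)=0$, that is, $f^-(x)\le f(x)\le f^+(x)$. ∎

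**Corollary 3.4.** *For a Baire tvs $X$, the following statements are equivalent.*

*(i) $X$ has* (S).

*(ii) There is a quasiconvex bijection $X\to\mathbb R$, continuous at the points of a residual set.*

*(iii) There is an injective lsc quasiconvex function $X\to\mathbb R$.*

*(iv) There is an injective usc quasiconvex function $X\to\mathbb R$.*

*(v) Some injective quasiconvex function $X\to\mathbb R$ has a point of continuity.*

*Proof.* All the statements are true if $\dim X=1$. Otherwise, (i) implies (ii), (iii) and (iv) by Theorem 3.3. Each of these implies (v), since $X$ is a Baire space and the points of discontinuity of a semicontinuous function form a set of first category. Lastly, (v) implies (i) by Lemma 2.3. ∎

By [13, Section 7], the functions in (iv) are also quasicontinuous in the sense of Kempisty.

## 4. Special cases and related results

**Theorem 4.1.** *A separable tvs has* (S) *if and only if it admits a continuous norm.*

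*Proof.* The necessity is in Remark 2.1. Conversely, if $p$ is a continuous norm and $(x_n)$ is dense, take $\phi_n(x):=p(x-x_n)$. ∎

Thus, the statements of Corollary 3.4 hold in $C^\infty[0,1]$, and they fail in $\mathbb R^{\mathbb N}$ and in $L^p(0,1)$, $0<p<1$.

For Banach spaces, we shall use the following known criterion [10, Proposition 2.1].

**Lemma 4.2.** *A Banach space has an equivalent strictly convex norm if it carries countably many nonnegative continuous convex functions such that, on each nondegenerate segment, at least one of them is not constant.*

Recall that a norm is LUR if $\|x\|^2+\|z_n\|^2-2\|(x+z_n)/2\|^2\to0$ implies $z_n\to x$. The use of Stone's theorem in the next proof is familiar in LUR renorming theory; see [9].

**Theorem 4.3.** *Let $X$ be a Banach space.*

*(i) If $X$ has* (S), *then $\operatorname{card}X=\mathfrak c$ and $X$ has an equivalent strictly convex norm.*

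*(ii) If $\operatorname{card}X=\mathfrak c$ and $X$ has an equivalent LUR norm, then $X$ has* (S).

*Proof.* (i) Use Remark 2.1 and apply Lemma 4.2 to the functions $\kappa\circ\phi_n$.

(ii) Let $g$ be the square of the LUR norm. For $z\in X$, choose a continuous affine function $a_z\le g$ with $a_z(z)=g(z)$. Then,
$$0\le g(x)+g(z)-2g\left(\tfrac{x+z}2\right)\le g(x)-a_z(x).$$
If $A$ is closed and nonempty, it follows that the lsc convex function $g_A:=\sup_{z\in A}a_z$ satisfies $A=\{g_A=g\}$. Hence, if $A$ contains exactly one of two points, then $g$ or $g_A$ separates them. By Remark 2.1, it suffices to find countably many open sets such that, given $x\neq y$, one of them contains $y$ but not $x$.

By Stone's theorem, $X$ has a base $\bigcup_m\mathcal B_m$, where each $\mathcal B_m$ consists of disjoint nonempty open sets. Let $\Gamma_{m,n}\subset\mathcal B_m$ be given by Remark 2.2(b). If $x\ne y$, some $B\in\mathcal B_m$ contains $y$ but not $x$, and at most one member of $\mathcal B_m$ contains $x$. Thus, for some $n$, the union of the members of $\Gamma_{m,n}$ contains $y$ but not $x$. ∎

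Every weakly compactly generated Banach space has an equivalent LUR norm [5, Chapter VII]. Such a space, and in particular a reflexive one, therefore has (S) if and only if its density is at most $\mathfrak c$. The space $\ell^\infty$ has (S) because of its coordinates. On the other hand, $\ell^\infty/c_0$ has no equivalent strictly convex norm [3], so it fails (S).

Property (S) is inherited by any space that admits a continuous linear injection into a space with (S). Even with this extension, Theorem 4.3(ii) has no converse.

**Example 4.4.** Let $\Sigma$ be the space of irrational numbers. Following Mercourakis [8], let $X$ be the space of $x\in\ell^\infty(\Sigma)$ such that $\{|x|\ge\varepsilon\}$ is closed and discrete in $\Sigma$ for every $\varepsilon>0$. As a rational interval $U$ shrinks to $t\in\Sigma$, $\sup_{U\cap\Sigma}(\pm x)$ tends to $\max\{\pm x(t),0\}$. These countably many convex functions thus separate points, and $X$ has (S).

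Let $V:X\to Y$ be a bounded linear injection into a Banach space. By Baire's theorem, some set $\{t:\|Ve_t\|\ge1/n\}$ is dense in an interval, so it contains a sequence $D$ converging to a rational. Then $\ell^\infty(D)\subset X$. By a theorem of Rosenthal [14], an operator on $\ell^\infty$ that is bounded away from $0$ on the coordinate vectors is an isomorphism on a copy of $\ell^\infty$. Since $\ell^\infty$ has no equivalent LUR norm [5, Section II.7], neither does $Y$.

## 5. A strictly convex space without property (S)

We now show that Theorem 4.3(i) has no converse either. The space will contain enough infinite disjoint sums for a variant of Day's argument [4] against the strict convexifiability of $\ell^\infty(\omega_1)$. However, that argument will only produce two points that convex functions cannot distinguish, instead of a whole segment. Strict convexity will come from a recursion in the spirit of Haydon [7].

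Let $T$ be the tree of all functions $t:\alpha\to\{0,1\}$, $\alpha<\omega_1$, ordered by inclusion. Write $|t|=\alpha$ and call $T_\alpha:=\{t:|t|=\alpha\}$ the level $\alpha$. Note that $\operatorname{card}T=\mathfrak c$. For $x:T\to\mathbb R$, let $p_\alpha(x)$ and $r_\alpha(x)$ be the $\ell^1$ and $\ell^2$ norms of $x|_{T_\alpha}$, and set
$$\|x\|_\gamma:=\sup_{\alpha\ge\gamma}p_\alpha(x),\qquad\|x\|:=\|x\|_0.$$
The indicator function of $\{t\}$ is denoted by $e_t$.

Fix numbers $\theta(\xi,\alpha)>0$, $\xi<\alpha<\omega_1$, such that $\sum_{\xi<\alpha}\theta(\xi,\alpha)\le1$. For $H\subset\omega_1$, $\gamma<\omega_1$ and $j\ge1$, set
$$R_j(H,\gamma):=\{\xi<\gamma:\theta(\xi,\alpha)>2^{-j}\text{ for some }\alpha\in H\text{ with }\alpha\ge\gamma\}.$$
Call $H$ *tame* if all these sets are finite. Singletons are tame, and so are finite unions of tame sets.

By induction on $\delta=|t|$, we define functions $x_t:T\to[0,1]$, supported by the initial segments of $t$ and equal to $1$ exactly at $t$, such that $H_t:=\{\alpha:p_\alpha(x_t)>0\}$ is tame.

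If $\delta$ is a limit ordinal, call a sequence $(t_k)_{k\ge1}$ of nodes of length less than $\delta$ *admissible* when

- (a) $t_k\subset t_{k+1}$, $|t_k|<\min H_{t_{k+1}}$ and $\sup_k|t_k|=\delta$;
- (b) $\theta(\xi,\alpha)\le2^{-k}$ whenever $\xi\in H_{t_i}$, $\alpha\in H_{t_k}$ and $i<k$;
- (c) $\bigcup_kH_{t_k}$ is tame.

Its *limit* is $\bigcup_kt_k\in T_\delta$. A *$\delta$-scheme* is a family $(t_\sigma)$, indexed by the nonempty finite binary sequences, such that the sequences $(t_{b|k})_{k}$, $b\in\{0,1\}^{\mathbb N}$, are admissible and have distinct limits.

There are at most $\mathfrak c$ such schemes. By Remark 2.2(a), we can select two branches $b$ from each $\delta$-scheme so that all the selected limits are distinct. If $t$ is the limit of a selected sequence $(t_k)$, set
$$x_t:=e_t+\sum_{k\ge1}(1-2^{-k})x_{t_k}.\tag{5.1}$$
This is a pointwise sum whose terms occupy disjoint sets of levels. For every other node, including all those whose length is not a limit ordinal, set $x_t:=e_t$.

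For the rest of this section, $X_0$ is the span of the $x_t$ and $X$ is its closure in the Banach space $\{x:\|x\|<\infty\}$. Clearly, $\|x_t\|=1$, $\operatorname{card}X=\mathfrak c$, and every $x\in X$ has countable support.

For $x\in X$, set $E_\alpha x:=\sum_{t\in T_\alpha}x(t)x_t\in X$. This function equals $x$ on level $\alpha$ and vanishes above it. Moreover,
$$p_\xi(E_\alpha x)<p_\alpha(x)\quad\text{if }\xi<\alpha\text{ and }p_\alpha(x)>0.\tag{5.2}$$
For $\xi<\alpha$ and with $\theta=\theta(\xi,\alpha)$, define the seminorms
$$\psi_{\xi\alpha}(x):=(1-\theta)\max\{p_\xi(x),p_\alpha(x)\}+\theta\,\big[p_\alpha(x)+p_\xi(x-E_\alpha x)\big],\qquad\Psi_\xi:=\sup_{\alpha>\xi}\psi_{\xi\alpha}.$$
Then $\Psi_\xi\le3\|\cdot\|$. Also, $\psi_{\xi\alpha}(x)$ depends only on the levels $\xi$ and $\alpha$ of $x$, and it equals $p_\xi(x)$ if $p_\alpha(x)=0$.

**Lemma 5.1.** *(i) If $x\in X_0$ and $\lambda$ is a limit ordinal, there is $\eta<\lambda$ such that $x=E_\lambda x$ on the levels in $(\eta,\lambda]$.*

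*(ii) If $x\in X$, then $\alpha\mapsto p_\alpha(x)$ and $\alpha\mapsto r_\alpha(x)$ are usc for the order topology of $\omega_1$.*

*(iii) $\psi_{\xi\alpha}(x_t)\le1$ for all $t$ and all $\xi<\alpha$.*

*Proof.* (i) It suffices to treat $x=x_t$, by induction on $|t|$. The claim is obvious if $\lambda\ge|t|$ or $x_t=e_t$. Otherwise, let $k$ be the first index in (5.1) with $\lambda\le|t_k|$. Then $x_t=(1-2^{-k})x_{t_k}$ on the levels in some $(\eta,\lambda]$, and the induction hypothesis applies.

(ii) Let $x\in X_0$ and let $\lambda$ be a limit ordinal. If $\xi<\lambda$ is large enough, the finitely many $t\in T_\lambda$ with $x(t)\ne0$ have distinct restrictions to $\xi$. By (i), $p_\xi(x)\le p_\lambda(x)$ and $r_\xi(x)\le r_\lambda(x)$ for large $\xi<\lambda$. The general case follows by uniform approximation.

(iii) We use induction on $|t|$. The claim is clear if $\alpha\notin H_t$, or if $\alpha=|t|$, since then $E_\alpha x_t=x_t$. Otherwise, (5.1) holds and $\alpha\in H_{t_k}$ for some $k$.

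If $\xi\notin\bigcup_{i<k}H_{t_i}$, then $x_t=(1-2^{-k})x_{t_k}$ on both levels $\xi$ and $\alpha$, and the induction hypothesis applies. In the remaining case, $p_\xi(x_t)$ and $p_\alpha(x_t)$ are at most $1-2^{-k}$. Also $p_\xi(x_t-E_\alpha x_t)\le1$, because on level $\xi$ both functions take values in $[0,1]$ and vanish off the node $t|\xi$. By (b), $\psi_{\xi\alpha}(x_t)\le1-2^{-k}+\theta(\xi,\alpha)\le1$. ∎

**Lemma 5.2.** *Let $x\in X$.*

*(i) For every $\varepsilon>0$, only finitely many $\xi$ satisfy $\Psi_\xi(x)>\|x\|_\xi+\varepsilon$.*

*(ii) Suppose that $\Psi_\xi(x)\le\|x\|_\beta$ for all $\xi\ge\beta$, and that $p_\delta(x)=\|x\|_\beta$ for some $\delta\ge\beta$. Then $x=E_\delta x$ on all the levels $\ge\beta$.*

*Proof.* (i) By approximation, we may assume $x\in X_0$. If the claim fails, there are a strictly increasing sequence $\xi_n$, with supremum $\lambda$, and $\alpha_n>\xi_n$ such that $\psi_{\xi_n\alpha_n}(x)>\|x\|_{\xi_n}+\varepsilon$.

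If $n$ is large and $\alpha_n\le\lambda$, Lemma 5.1 gives the contradiction
$$\psi_{\xi_n\alpha_n}(x)=\psi_{\xi_n\alpha_n}(E_\lambda x)\le p_\lambda(x)\le\|x\|_{\xi_n}.$$
Thus, $\alpha_n>\lambda$ for large $n$. Also $p_{\alpha_n}(x)>0$, so all the $\alpha_n$ lie in a finite union $H$ of sets $H_t$. Since every $R_j(H,\lambda)$ is finite, $\theta(\xi_n,\alpha_n)\to0$. This is again a contradiction, because $\psi_{\xi\alpha}(x)\le\|x\|_\xi+3\theta(\xi,\alpha)\|x\|$.

(ii) If $\beta\le\xi<\delta$, then $\psi_{\xi\delta}(x)=\|x\|_\beta+\theta(\xi,\delta)p_\xi(x-E_\delta x)$, so the last term vanishes. If $\alpha>\delta$, the triangle inequality gives
$$\psi_{\delta\alpha}(x)\ge\|x\|_\beta+\theta(\delta,\alpha)\big[p_\alpha(x)-p_\delta(E_\alpha x)\big],$$
whence $p_\alpha(x)=0$ by (5.2). ∎

**Theorem 5.3.** *The space $X$ has an equivalent strictly convex norm.*

*Proof.* Let $\Gamma_n\subset\omega_1$ be given by Remark 2.2(b), and let $\mu$ range over the nonnegative rationals. We consider families $q=(q_\gamma)_{\gamma<\omega_1}$ of seminorms on $X$. Let $\mathcal C$ be the smallest set of such families that contains
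$$Q_\gamma:=\Big(\sum_{\xi<\gamma}\theta(\xi,\gamma)r_\xi^2\Big)^{1/2},\qquad L^\mu_\gamma:=\sup_{\alpha\ge\gamma}(p_\alpha+\mu r_\alpha),$$
and is closed under the operations $q\mapsto q^{\mu,n}$, where
$$q^{\mu,n}_\gamma:=\sup\{\Psi_\xi+\mu q_{\xi+1}:\xi\ge\gamma,\ \xi\in\Gamma_n\}$$
and the empty supremum is $0$. The set $\mathcal C$ is countable, and each $q\in\mathcal C$ satisfies $q_\gamma\le C\|\cdot\|$ with $C$ independent of $\gamma$.

By Lemma 4.2, it suffices to reach a contradiction from the assumption that all the $q_0$, $q\in\mathcal C$, are constant on an open segment $J$ with direction $u\ne0$. We shall use the *maximum principle*: a convex function on $J$ that attains its supremum is constant.

Call $\gamma$ *flat* if $q_\gamma$ is constant on $J$ for every $q\in\mathcal C$. Thus, $0$ is flat. If $\gamma$ is flat, then $Q_\gamma(u)=0$ since $Q_\gamma^2$ is a quadratic form, so $u$ vanishes on the levels $<\gamma$. Hence, the supremum $\beta$ of the flat ordinals is countable, and $u$ vanishes on the levels $<\beta$.

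*Step 1: If $\gamma$ is flat, $\xi\ge\gamma$ and $\Psi_\xi(x)>\|x\|_\gamma$ for some $x\in J$, then $\xi+1$ is flat.*

Choose $\varepsilon>0$ with $\Psi_\xi(x)>\|x\|_\gamma+2\varepsilon$. By Lemma 5.2(i), some $\Gamma_n$ contains $\xi$ but no other $\xi'\ge\gamma$ with $\Psi_{\xi'}(x)>\|x\|_\gamma+\varepsilon$. Given $q\in\mathcal C$, it follows that $q_\gamma^{\mu,n}(x)=\Psi_\xi(x)+\mu q_{\xi+1}(x)$ for all small $\mu\ge0$.

The function $\Psi_\xi+\mu q_{\xi+1}$ is dominated by $q^{\mu,n}_\gamma$, which is constant on $J$. By the maximum principle, it is constant on $J$ too. Using two values of $\mu$ shows that $q_{\xi+1}$ is constant on $J$.

*Step 2: Every $L^\mu_\beta$ is constant on $J$, and $\Psi_\xi\le\|\cdot\|_\beta$ on $J$ for all $\xi\ge\beta$.*

We have $L^\mu_\beta=\inf\{L^\mu_\gamma:\gamma\text{ flat}\}$. This is obvious if $\beta$ is flat, and follows from Lemma 5.1(ii) otherwise. It proves the first claim. If $\xi\ge\beta$, then $\xi+1$ is not flat. By Step 1, $\Psi_\xi\le\|\cdot\|_\gamma=L^0_\gamma$ on $J$ for every flat $\gamma$, which proves the second claim.

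*Step 3: Conclusion.*

Pick $x\in J$. Since $\alpha\mapsto p_\alpha(x)$ is usc and eventually zero, there is $\delta\ge\beta$ with $p_\delta(x)=\|x\|_\beta=:c$. By Step 2 and the maximum principle, $p_\delta=\|\cdot\|_\beta=c$ on $J$. By Lemma 5.2(ii), every $y\in J$ equals $E_\delta y$ on the levels $\ge\beta$, and so the same is true of $u$. Since $u\ne0$, we infer that $r_\delta(u)>0$. In particular, $c>0$.

Let $y\in J$ and $\varepsilon>0$. The set $K:=\{\alpha\in[\beta,\delta]:r_\alpha(y)\ge r_\delta(y)+\varepsilon\}$ is compact and does not contain $\delta$. By (5.2) and upper semicontinuity, $\sup_{\alpha\in K}p_\alpha(y)<c$. Since $y$ vanishes above level $\delta$, it follows that, for small $\mu>0$,
$$c+\mu r_\delta(y)\le L^\mu_\beta(y)\le c+\mu\,(r_\delta(y)+\varepsilon).$$
Thus, $r_\delta(y)=\lim_{\mu\to0}(L^\mu_\beta(y)-c)/\mu$, which does not depend on $y\in J$ by Step 2. As $r_\delta^2$ is a quadratic form, $r_\delta(u)=0$. This is the desired contradiction. ∎

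We turn to the failure of (S). Let $B(\gamma)$ be the set of $v\in X$ with $\|v\|\le1$ that vanish on the levels $<\gamma$.

**Lemma 5.4.** *For $s\in T$, let $\Phi_s$ be a function on $X$ which is either convex and $1$-Lipschitz or identically $-\infty$. Assume that $\Phi_{s'}\le\Phi_s$ when $s\subset s'$. Call $s$ stable if*
$$\Phi_{s'}(v)\ge\Phi_s(0)\quad\text{for all }s'\supset s\text{ and all }v\in B(|s|).$$
*Then every node has a stable extension, and every extension of a stable node is stable.*

*Proof.* The second claim is immediate. Suppose that some node has no stable extension. Starting from it and taking unions at limit stages, we find an increasing sequence $(s_i)_{i<\omega_1}$ and $v_i\in B(|s_i|)$ with $\Phi_{s_{i+1}}(v_i)<\Phi_{s_i}(0)$. By choosing $s_{i+1}$ long enough, we ensure that $v_i$ vanishes on the levels $\ge|s_{i+1}|$.

The numbers $\Phi_{s_i}(0)$ are real and nonincreasing, hence eventually equal to some $c$. Thus, there are $\varepsilon>0$ and $i_1<i_2<\cdots$ with $\Phi_{s_{i_n+1}}(v_{i_n})<c-\varepsilon$. The $v_i$ occupy disjoint sets of levels, so the average $w$ of $v_{i_1},\dots,v_{i_N}$ has norm at most $1/N$. For $j>\sup_ni_n$, this yields $c-1/N\le\Phi_{s_j}(w)<c-\varepsilon$, which is absurd for large $N$. ∎

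In particular, take $\Phi_s=\phi(w+\cdot)$ for every $s$, where $\phi$ is convex and $1$-Lipschitz and $w\in X$. We obtain that, for all large enough $\gamma<\omega_1$,
$$\phi(w+v)\ge\phi(w)\quad\text{for all }v\in B(\gamma).\tag{5.3}$$

**Theorem 5.5.** *The space $X$ fails* (S). *Thus, there is a strictly convex Banach space of cardinality $\mathfrak c$ on which every injective quasiconvex function is nowhere continuous.*

*Proof.* Let $(\phi_k)_{k\ge1}$ be convex and $1$-Lipschitz, each function being listed infinitely often. We shall find $t\ne t'$ with $\phi_k(x_t)=\phi_k(x_{t'})$ for all $k$. The second assertion then follows from Theorem 5.3 and Corollary 3.4.

*Step 1: Choice of a starting node.*

For a finite sequence $A=(A_1,\dots,A_k)$ of finite subsets of $\omega_1$ and for $s\in T$, set
$$T(A,s):=\{t\supset s:\ \min H_t\ge|s|\text{ and }R_j(H_t,|s|)\subset A_j\text{ for }j\le k\},$$
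$$\Phi^A_s(v):=\sup\{\phi_k(v+x_t):t\in T(A,s)\},$$
where now $\sup\emptyset=-\infty$. The sets $T(A,s)$ decrease as $s$ is extended, so Lemma 5.4 applies to each $\Phi^A$.

Choose a strictly increasing sequence of nodes, each stable for the countably many $\Phi^A$ whose sets $A_j$ lie below the length of the preceding node. Their union $s_0$, of length $\gamma_0$, is stable for every $\Phi^A$ with all $A_j\subset\gamma_0$.

Let $M$ be a countable elementary submodel of a sufficiently large $H(\vartheta)$, containing $\theta$, $(x_t)_{t\in T}$, $(\phi_k)$ and $s_0$. Set $\delta:=M\cap\omega_1$ and fix ordinals $\delta_k<\delta$ increasing to $\delta$. Each stage below involves only finitely many parameters from $M$, so its choices can be made in $M$. The sole purpose of this is to keep all the lengths below $\delta$.

*Step 2: Construction of a $\delta$-scheme.*

Set $t_\emptyset:=s_0$ and $v_\emptyset:=0$. Let $k\ge1$. Suppose that $t_\sigma\supset s_0$ and $v_\sigma\in B(\gamma_0)$ have been chosen in $M$ for all binary sequences $\sigma$ of length $|\sigma|<k$, with $v_\sigma$ vanishing above level $|t_\sigma|$. Set
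$$A_k:=R_k\Big(\{\gamma_0+1,\delta\}\cup\bigcup_{0<|\sigma|<k}H_{t_\sigma},\ \gamma_0\Big).\tag{5.4}$$
This is a finite subset of $\gamma_0$, hence a member of $M$. Write $A^k:=(A_1,\dots,A_k)$ and $c_k:=\Phi_{s_0}^{A^k}(0)$. The number $c_k$ is finite, since $T(A^k,s_0)$ contains the immediate successors of $s_0$.

Choose $\gamma_k\in(\delta_k,\delta)$ larger than every $|t_\sigma|$ with $|\sigma|<k$. If $k\ge2$, use (5.3) to ensure also that
$$\phi_{k-1}(v_\sigma+v)\ge\phi_{k-1}(v_\sigma)\quad\text{for }|\sigma|=k-1,\ v\in B(\gamma_k).\tag{5.5}$$

Let $|\sigma|=k-1$ and $i\in\{0,1\}$. Extend $t_\sigma$ by the digit $i$, and then by zeros, to a node $s$ of length $\gamma_k$. By stability, $\Phi_s^{A^k}(v_\sigma)\ge c_k$. Hence, there is $t_{\sigma i}\in T(A^k,s)\cap M$ with $\phi_k(v_\sigma+x_{t_{\sigma i}})>c_k-2^{-k}$. Then $v_{\sigma i}:=v_\sigma+(1-2^{-k})x_{t_{\sigma i}}$ belongs to $B(\gamma_0)$ and
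$$\phi_k(v_{\sigma i})>c_k-2^{1-k}.\tag{5.6}$$
This completes the recursion.

Given $b\in\{0,1\}^{\mathbb N}$, write $t_k:=t_{b|k}$. By construction,
$$H_{t_k}\subset[\gamma_k,\gamma_{k+1}),\qquad R_j(H_{t_k},\gamma_k)\subset A_j\subset\gamma_0\quad\text{for }j\le k.\tag{5.7}$$
Condition (a) follows, and so does (b), by taking $j=k$. For (c), only $\gamma<\delta$ needs attention. In that case, $R_j(H_{t_k},\gamma)$ is finite for every $k$, and is contained in $A_j$ as soon as $k\ge j$ and $\gamma_k\ge\gamma$. Distinct branches have distinct limits because of the digits $i$. Thus, $(t_\sigma)$ is a $\delta$-scheme.

*Step 3: Conclusion.*

Let $b$ be one of the two branches selected from this scheme, and let $t$ be its limit. Then $H_t=\{\delta\}\cup\bigcup_kH_{t_k}$. We have $R_j(H_t,\gamma_0)\subset A_j$ for every $j$: use (5.4) for $\delta$ and for $H_{t_k}$ with $k<j$, and (5.7) for $k\ge j$. Therefore, $t\in T(A^k,s_0)$ and $\phi_k(x_t)\le c_k$ for every $k$.

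On the other hand, $x_t-v_{b|k}\in B(\gamma_{k+1})$ by (5.1). By (5.5) and (5.6),
$$c_k-2^{1-k}<\phi_k(x_t)\le c_k.$$
The same holds for the limit $t'\ne t$ of the other selected branch, so that $|\phi_k(x_t)-\phi_k(x_{t'})|<2^{1-k}$. Since each function is listed infinitely often, none of them separates $x_t$ from $x_{t'}$. ∎

## 6. Complements

The first complement shows that the theorem on level sets in [13, Section 6] has no converse.

**Theorem 6.1.** *On every infinite dimensional Banach space $X$ of cardinality $\mathfrak c$, there is a nowhere continuous quasiconvex bijection onto $\mathbb R$.*

*Proof.* Theorem 3.3 gives a quasiconvex bijection $f:\ell^2\to\mathbb R$ with $f\ge\Lambda-1$, where $\Lambda$ is a nonzero linear form. Let $\Lambda'$ be a discontinuous linear form on $X$. Both kernels have algebraic dimension $\mathfrak c$, so there is a linear bijection $V:X\to\ell^2$ with $\Lambda\circ V=\Lambda'$. The quasiconvex bijection $f\circ V\ge\Lambda'-1$ is unbounded above on every nonempty open set. ∎

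Convex functions cannot behave so badly. A discontinuous convex function $f$ on a Banach space is unbounded above on every ball and continuous on segments, so that $F_\alpha\subset\overline{f^{-1}(\alpha)}$. By Baire's theorem, some level set is somewhere dense.

Still, all the level sets may be of first category. Under Martin's axiom, Arias de Reyna [1] obtained discontinuous linear forms with this property on separable Banach spaces, and their kernels are used in an example in [13]. If linearity is relaxed to convexity, no additional axiom is needed.

**Theorem 6.2.** *On every infinite dimensional Banach space $(X,\|\cdot\|)$, there is a discontinuous norm all of whose spheres are of first category in $X$.*

*Proof.* Choose an algebraic basis containing vectors of arbitrarily small norm, and let $|\cdot|$ be the Euclidean norm for which it is orthonormal. This norm is discontinuous.

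Let $A_m$ be the set of $x$ such that $|x|\le2$, the nonzero coordinates of $x$ have modulus at least $1/m$, and $|v|/m\le\|v\|\le m|v|$ for all $v$ in the span of the support of $x$. Then $\bigcup_mA_m=\{|x|\le2\}$. Let $N_j$ be a maximal subset of $X$ whose points have mutual $\|\cdot\|$-distances at least $1/j$. Enumerate the pairs $(m,j)$ by $k\ge1$.

Start with $g_0(x):=|x|^2-1$ and $c_0:=1$. We construct $g_k=g_{k-1}+h_k$, $c_k\in(0,c_{k-1}/4]$ and $\varepsilon_k>0$ with the following properties, where $(m,j)$ is the $k$th pair.

1. $|h_k|\le c_k$. Along every line parametrized with unit $|\cdot|$-speed, $h_k$ is smooth and its first two derivatives are bounded by $2^{-k}$.
2. $|g_k|\ge c_k/2$ on $A_m\cap O_k$, where $O_k$ is the union of the open $\|\cdot\|$-balls of radius $\varepsilon_k$ centered in $N_j$.

For $\varepsilon_k\le1/(4j)$, split $A_m\cap O_k$ into classes $K$ according to the support of the point and the ball that contains it. For $|\cdot|$, each class has diameter at most $2m\varepsilon_k$, and distinct classes are at distance at least $4\rho:=1/(2jm)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Pick $z_K\in K$ and set
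$$h_k(x):=c_k\sum_K\pm\chi\big(|x-z_K|^2/\rho^2\big),$$
where the sign is that of $g_{k-1}(z_K)$, and is $+$ if this number is $0$.

The supports of the terms are at mutual distance at least $2\rho$. Hence, property 1 holds if $c_k$ is small enough, *independently of $\varepsilon_k$*. Fix such a $c_k$. Now, $|g_k(z_K)|\ge c_k$ and $g_k$ is $5$-Lipschitz for $|\cdot|$ on $\{|x|\le2\}$. Thus, property 2 holds if also $\varepsilon_k\le c_k/(20m)$.

By property 1, every $g_k$ is convex. So is $g:=\lim g_k$, and $|g-g_k|\le c_k/3$ for $k\geq 0$. In particular, $Z:=\{g=0\}$ is contained in $\bigcup_mA_m$. By property 2, $Z\cap A_m$ misses the union of the sets $O_k$ corresponding to the pairs $(m,j)$, $j\ge1$. This union is open and dense in $X$. Therefore, $Z$ is of first category.

Since $|g-g_0|\le1/3$, the Minkowski functional $\nu$ of $\{g\le0\}$ satisfies $|x|/2\le\nu(x)\le2|x|$. Also $\{\nu=1\}\subset Z$, because $g$ is continuous on lines. Hence, $\max\{\nu(x),\nu(-x)\}$ is a discontinuous norm whose unit sphere lies in $Z\cup(-Z)$. The other spheres are obtained by dilation and translation. ∎
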